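# LIMITS OF BALANCING LARGE DEVIATIONS IN SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BOLD algorithm learns the large deviations optimal allocation for selecting the best of $M$ alternatives by finding the weakest pairwise comparison and checking the sign of one balance equation. We show that this design does not extend to selecting the best $m$ alternatives when $2\le m\le M-2$ and $M\ge 6$. Consider any procedure that decides from the weakest comparison and finitely many continuous, distribution-independent tests on the sampling proportions, sample means and rate function ratios, possibly randomizing with probabilities bounded below. On some instance with outputs arbitrarily close to normal, it fails with probability 1 to learn the optimal allocation. A deterministic, memoryless, distribution-independent rule that inspects further comparisons, and tolerates vanishing input errors as BOLD does, must inspect $\Omega(M/\log M)$ of them.

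## 1 INTRODUCTION

In ranking and selection, a limited number of simulation replications is divided among finitely many alternatives in order to find those with the largest means. Glynn and Juneja (2004) computed the exponential rate at which the probability of error vanishes under fixed sampling proportions, and characterized the proportions that maximize it. Because these proportions depend on the unknown output distributions, much subsequent work has sought sequential procedures that learn them.

For selecting the single best alternative, Chen and Ryzhov (2019, 2023) gave a very economical answer called Balancing Optimal Large Deviations (BOLD). It finds the pairwise comparison with the smallest estimated rate, and uses the sign of a "total balance" equation to decide which member of that pair to sample. The optimality conditions are evaluated but never solved, nothing is tuned, and the same logic serves different distributional families. Chen and Ryzhov (2019) suggest that this principle may carry over to other problem classes with large deviations optimality conditions.

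The nearest such class is the selection of the best $m$ alternatives, for which balance conditions were derived by Gao and Chen (2015) and Zhang et al. (2023). The work closest to ours is You et al. (2023). They showed that the direct analogs of BOLD's conditions are not sufficient for optimality, and that top-two sampling (Russo 2020) with a fixed coin can fail even when the coin matches the optimal share of the top set. They also described the optimum through a combinatorial family of finer balance equations, which they judged too complicated for algorithm design. They proposed instead a state-dependent coin called information-directed selection, developed further by Qin and You (2023). Other approaches solve a linear program at each step (Wang et al. 2021) or guarantee half of the optimal posterior rate (Goldberger and Rudi 2026). These results exclude particular ways of balancing, but leave open whether a better set of equations would work.

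We prove that no finite set does. Theorem 1 allows any finite list of continuous, distribution-independent tests, any method of finding a nearly weakest pair, and any randomization with probabilities bounded below. For $2\le m\le M-2$ and $M\ge6$, every such procedure fails almost surely on some nearly normal instance. The same holds for $M=5$ if the procedure samples a member of the weakest pair. With polynomial tests of total degree $D$, the loss of efficiency is at least of order $1/D$. The cause is a phenomenon that normality hides: after an arbitrarily small departure from it, *there may be no total balance equation at all*.

Theorem 2 concerns deterministic memoryless rules that look at more than one comparison. If such a rule must tolerate vanishing errors in its inputs, it needs $\Omega(M/\log M)$ comparisons per decision. Theorem 3 shows that both results depend on their hypotheses. On the same class of distributions, and with the same errors, one comparison suffices for BOLD when $m=1$, and for the coin of You et al. (2023) for every $m$.

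Throughout, the criterion is convergence to the optimal static allocation, as in Chen and Ryzhov (2019). What this convergence implies for the error probability of an adaptive procedure is a separate question, studied by Li and Wan (2026).

## 2 PROBLEM BACKGROUND

Alternative $x\in\{1,\dots,M\}$ produces i.i.d. outputs from a distribution $F_x$ with mean $\mu_x$, independently of the other alternatives. Let $T$ index the $m$ largest means, let $U$ index the other $k=M-m$, and let $E=T\times U$ be the set of *pairs*. We fix $\eta\in(0,1)$, which may be arbitrarily small. An *instance* is a collection of distributions with distinct means that satisfy the following condition.

**Assumption 1** Each $F_x$ has a density $e^{-V_x}$, where $V_x$ is smooth and $(1-\eta)\kappa_x\le V_x''\le(1+\eta)\kappa_x$ for some $\kappa_x>0$.

The limiting case $\eta=0$ is normality. Let $\Psi_x$ be the log moment generating function of $F_x$, and let $I_x$ be its Fenchel-Legendre transform. A density $e^{-V}$ with $0<a\le V''\le b$ has variance in $[1/b,1/a]$, by the Cramér-Rao inequality and the inequality of Brascamp and Lieb (1976). Applying this to the exponential tilts of $F_x$ bounds $\Psi_x''$. It follows that $I_x$ is smooth, with

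$$I_x(\mu_x)=I_x'(\mu_x)=0,\qquad (1-\eta)\kappa_x\le I_x''\le(1+\eta)\kappa_x. \tag{1}$$

For an allocation $\alpha$ in the probability simplex and a pair $e=(i,j)$, define

$$\Gamma_e(\alpha)=\min_u\ \alpha_iI_i(u)+\alpha_jI_j(u),\qquad \Gamma(\alpha)=\min_{e\in E}\Gamma_e(\alpha).$$

By Glynn and Juneja (2004) and a union bound, $\Gamma(\alpha)$ is the error exponent of the static allocation $\alpha$. A pair is *active* if it attains the second minimum. For positive $\alpha$, let $u_e$ be the unique minimizer in the first, and define the *ratio* $R_e(\alpha)=I_i(u_e)/I_j(u_e)$. The function $\Gamma_e$ is concave and homogeneous, with partial derivatives $I_i(u_e)$ and $I_j(u_e)$. For every $\alpha'$,

$$\Gamma_e(\alpha')\le\alpha_i'I_i(u_e)+\alpha_j'I_j(u_e). \tag{2}$$

Let $\Gamma^*=\max_\alpha\Gamma(\alpha)$. Any maximizer is positive. It also places every alternative in an active pair, since otherwise part of that alternative's share could be spread profitably over the others.

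The maximizer $\alpha^*$ is unique. Indeed, take two maximizers and a pair that is active at their midpoint. Inequality (2), written at the midpoint, must be an equality for both. They therefore have the same $u_e$ and the same $\Gamma_e$, and so they agree on both members of the pair.

After rescaling the multipliers, the KKT conditions say that a positive $\alpha$ is optimal if and only if some $w\ge0$, supported on the active pairs, satisfies

$$\sum_{j\in U}w_{ij}R_{ij}(\alpha)=1\quad(i\in T),\qquad\sum_{i\in T}w_{ij}=1\quad(j\in U). \tag{3}$$

When $m=1$, this says that all pairs are active and $\sum_jR_{ij}=1$. These are the individual and total balance conditions. For normal outputs and any $m$, the matrix $(R_{ij})$ has rank one, and (3) again implies a total balance condition, namely $\sum_i(\sum_jR_{ij})^{-1}=1$.

After $n$ replications, let $N_x^n$ and $\theta_x^n$ be the sample sizes and sample means, and put $\alpha^n=N^n/n$. We treat the law of each centered output as known, so the plug-in rate function is $I_x^n(u)=I_x(u-\theta_x^n+\mu_x)$. By (1), these location families satisfy Assumptions 1-4 of Chen and Ryzhov (2019). A procedure *learns* an instance if $\alpha^n\to\alpha^*$ almost surely, or equivalently $\Gamma(\alpha^n)\to\Gamma^*$.

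## 3 BALANCING PROCEDURES

Let $T^n$ index the $m$ largest sample means, and let $E^n$ be the corresponding set of pairs. For $e\in E^n$, define $\Gamma_e^n$ and $R_e^n$ as above, with $N^n$ and $I^n$ in place of $\alpha$ and $I$. We call

$$z^n=\big(\alpha^n,\ \theta^n,\ (R_e^n)_{e\in E^n}\big)$$

the *state*. For each top set, the states form an open subset of an affine space, which we give the Euclidean norm. A *test* is a continuous real function on this set.

A *balancing procedure* has the form given in Figure 1. Its tests (finitely many for each top set), its table of shortlists and its constant $\delta\in(0,1]$ are the same for all instances.

> **Step 0:** Sample every alternative at least once.
>
> **Step 1:** Choose $e^n\in E^n$ in any way such that $\Gamma^n_{e^n}/\min_e\Gamma^n_e\to1$ almost surely.
>
> **Step 2:** Evaluate the sign of each test at $z^n$. From these signs, $T^n$ and $e^n$, look up a nonempty shortlist $S^n\subseteq\{1,\dots,M\}$.
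>
> **Step 3:** Draw $x^n$ from $S^n$, giving each member conditional probability at least $\delta$.
>
> **Step 4:** Sample $x^n$, update the estimates, and return to Step 1.

Figure 1: Description of a balancing procedure.

Steps 1 and 3 may use the whole history, and even the true distributions. We also allow Step 1 to be violated, and the draw in Step 3 to be overruled, on a random set of times that almost surely has density zero. This accommodates forced exploration. We call the procedure *pairwise* if $S^n$ always consists of members of $e^n$.

BOLD is a pairwise balancing procedure with the single test $\sum_eR^n_e-1$. It samples the current best alternative if the test is positive, and the other member of the weakest pair otherwise. Top-two sampling from the weakest pair with a fixed coin is another example. A balancing procedure may also check balance equations among the ratios for every group of alternatives, and combine the results arbitrarily.

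Requiring the same tests for all distributions is how we express the principle of evaluating without solving. A test tailored to one parametric family could simply compare $\alpha^n$ with the exact solution for the means $\theta^n$.

We also consider rules that see more of the rates. An *$L$-probe rule* is a fixed measurable map from $(z^n,(\Gamma_e^n/n)_e)$ to an alternative, computed as follows. It receives $z^n$ and the ordered list of the $L$ pairs with the smallest rates, with ties broken in a fixed order. It then reads at most $L$ values $\Gamma_e^n/n$, chosen adaptively, and decides. No continuity is required. BOLD is a 1-probe rule.

A rule learns an instance *robustly* if it still does so whenever its inputs carry errors that vanish almost surely. Here the errors are absolute for $\theta^n$ and relative for all other entries, and the reported top set is eventually $T^n$. The errors at stage $n$ may depend on the past, but are fixed before any randomization at that stage.

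## 4 THEORETICAL ANALYSIS

We begin with the main result.

**Theorem 1** Let $2\le m\le M-2$. Consider any balancing procedure if $M\ge6$, or any pairwise balancing procedure if $M=5$. There are $\varepsilon_0>0$ and an instance satisfying Assumption 1 on which

$$\liminf_{n\to\infty}\frac{\Gamma(\alpha^n)}{\Gamma^*}\le1-\varepsilon_0\qquad\text{almost surely.}$$

If the tests are polynomials whose degrees sum to at most $D\ge1$, one can take $\varepsilon_0=c/D$, where $c>0$ depends only on $M,m,\eta,\delta$.

The idea is to find an open set of states, each of which occurs at the optimum of three different instances (two if $M=5$). Somewhere in this set all tests have constant signs, so the weakest pair alone determines the shortlist. Each instance has exactly $M$ active pairs, and these must supply samples to all $M$ alternatives. No single table can do this for all of the instances.

Negating all outputs exchanges $m$ and $k$, and changes the state by $\theta\mapsto-\theta$ and $R_e\mapsto1/R_e$. This preserves both classes in Section 3. After clearing denominators, it multiplies polynomial degrees by at most $M^2$. In Sections 4.1-4.3 we may therefore assume $2\le m\le k$. We take $T=\{1,\dots,m\}$ and write $U'=U\setminus\{M\}$.

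### 4.1 Construction of Instances

Fix any positive allocation $\alpha^\circ$. Choose $\beta_j>0$, $j\in U$, such that

$$\sum_{j\in U}\beta_j=\sum_{i\in T}\alpha_i^\circ,\qquad\sum_{j\in U'}\beta_j<\min_{i\in T}\alpha_i^\circ, \tag{4}$$

and the numbers $v_j=\alpha_j^\circ/\beta_j$ are distinct. Small generic values of $\beta_j$, $j\in U'$, will do.

Consider normal outputs with means $\mu_i^\circ=0$ and $\mu_j^\circ=-\sqrt{1+v_j}$, and variances $\alpha_i^\circ/2$ and $\alpha_j^\circ v_j/2$. Direct calculation gives, at $\alpha^\circ$,

$$u_{ij}=-\frac1{\sqrt{1+v_j}},\qquad\Gamma_{ij}=1,\qquad R_{ij}=r_{ij}^\circ:=\frac{\beta_j}{\alpha_i^\circ}.$$

Put $z^\circ=(\alpha^\circ,\mu^\circ,r^\circ)$. Near this point, the state and the rates can be prescribed independently of each other.

**Lemma 1** There are a compact neighborhood $\mathcal K$ of $z^\circ$ and $\rho>0$ with the following property. For every $z=(\alpha,\mu,r)\in\mathcal K$ and $g\in[1,1+\rho]^E$, there are distributions satisfying Assumption 1, with means $\mu$, such that

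$$\Gamma_e(\alpha)=g_e,\qquad R_e(\alpha)=r_e\qquad(e\in E).$$

For these distributions, $\Gamma_e(\alpha')$ and $R_e(\alpha')$ are smooth in $(z,g,\alpha')$ for positive $\alpha'$.

*Proof.* For $j\in U$, let $F_j$ be normal with mean $\mu_j$ and variance $\alpha_j^\circ v_j/2$. For $e=(i,j)$, set

$$y_e=\frac{g_e}{\alpha_ir_e+\alpha_j},\qquad u_e=\mu_j+\sqrt{\alpha_j^\circ v_jy_e},\qquad\gamma_e=-\frac{\alpha_j}{\alpha_i}I_j'(u_e).$$

Then $I_j(u_e)=y_e$. It suffices to arrange $I_i'(u_e)=\gamma_e$ and $I_i(u_e)=r_ey_e$, because $u_e$ is then the minimizer defining $\Gamma_e(\alpha)$, with the required rate and ratio.

By duality, these requirements read $\Psi_i'(\gamma_e)=u_e$ and $\Psi_i(\gamma_e)=\psi_e$, where $\psi_e=\gamma_eu_e-r_ey_e$. Thus the density $f_i$ must satisfy $2k+2$ linear conditions:

$$\int f_i(s)\,ds=1,\qquad\int sf_i(s)\,ds=\mu_i,$$

$$\int \exp(\gamma_{ij}s)f_i(s)\,ds=\exp(\psi_{ij}),\qquad\int s\exp(\gamma_{ij}s)f_i(s)\,ds=u_{ij}\exp(\psi_{ij})\qquad(j\in U).$$

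At $(z,g)=(z^\circ,\mathbf 1)$, they hold for the $\mathcal N(0,\alpha_i^\circ/2)$ density $\phi_i$. At that point the numbers $\gamma_{ij}=2u_{ij}/\alpha_i^\circ$, $j\in U$, are distinct and nonzero. The corresponding functions $1,s,\exp(\gamma_{ij}s),s\exp(\gamma_{ij}s)$ are therefore linearly independent on every interval. Denote them by $\omega_1,\dots,\omega_{2k+2}$.

Fix a smooth, compactly supported $\chi\ge0$ that is not identically zero, and look for

$$f_i=\phi_i\Big(1+\chi\sum_la_l\omega_l\Big).$$

The conditions become a square linear system for $a$. At $(z^\circ,\mathbf 1)$, its matrix is the positive definite Gram matrix $(\int\phi_i\chi\omega_l\omega_{l'})$ and its solution is $a=0$. Nearby, the solution exists, is smooth in $(z,g)$, and is small. For small $a$, the function $f_i$ is positive and satisfies Assumption 1 with $\kappa_i=2/\alpha_i^\circ$. The last assertion follows from (1) and the implicit function theorem. $\square$

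By (4), we can shrink $\mathcal K$ so that, throughout $\mathcal K$,

$$\sum_{j\in U'}r_{ij}<1\qquad(i\in T). \tag{5}$$

Let $H=T\times\{M\}$. An *assignment* is a set $\sigma\subseteq T\times U'$ containing exactly one pair for each $j\in U'$. Define

$$\Phi(\sigma)=1+\sum_{(i,j)\in\sigma}\frac{r_{ij}}{r_{iM}}-\sum_{i\in T}\frac1{r_{iM}}.$$

One can view $\Phi(\sigma)=0$ as the total balance equation of the tree $H\cup\sigma$. For $B\subseteq E$, let $g^B$ equal $1$ on $B$ and $1+\rho$ elsewhere. Write $P(z,B)$ for the distributions that Lemma 1 associates with $(z,g^B)$.

**Lemma 2** Let $z=(\alpha,\mu,r)\in\mathcal K$ and $H\subseteq B$.

(i) The allocation $\alpha$ is optimal for $P(z,B)$ if and only if $B$ contains assignments $\sigma,\sigma'$ with $\Phi(\sigma)\le0\le\Phi(\sigma')$.

(ii) Suppose that $B=H\cup\sigma\cup\sigma'$, where $\sigma,\sigma'$ differ at exactly one $j$ and $\Phi(\sigma)<0<\Phi(\sigma')$. Then, for some $c_1>0$ and all allocations $\alpha'$,

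$$\Gamma(\alpha')\le1-c_1|\alpha'-\alpha|. \tag{6}$$

The constant can be chosen uniformly over any compact set of $z$ satisfying these strict inequalities.

*Proof.* The active set at $\alpha$ is $B$. In (3), the equations for $j\in U'$ say that $(w_{ij})_{j\in U'}$ is a convex combination of indicators of assignments contained in $B$. The equations for $i\in T$ then give

$$w_{iM}=\frac{1-\sum_{j\in U'}w_{ij}r_{ij}}{r_{iM}},$$

which is positive by (5). The remaining equation, $\sum_iw_{iM}=1$, says that the same convex combination of the values of $\Phi$ is zero. This proves (i).

In (ii), the resulting $w$ is positive on all of $B$. Let $d=\alpha'-\alpha$ and $\Lambda_e(d)=r_ed_i+d_j$. By (2) and (3),

$$\Gamma(\alpha')\le1+\min_{e\in B}y_e\Lambda_e(d),\qquad\sum_{e\in B}w_e\Lambda_e(d)=\sum_xd_x=0.$$

The minimum is thus negative unless every $\Lambda_e(d)$, $e\in B$, vanishes. In that case $d_i=-d_M/r_{iM}$ for $i\in T$, and $d_j=d_Mr_{ij}/r_{iM}$ for $(i,j)\in B$. At the $j$ where $\sigma$ and $\sigma'$ differ, the two values of $r_{ij}/r_{iM}$ are unequal. Hence $d_M=0$, and so $d=0$. Homogeneity and compactness now give (6) and its uniformity. $\square$

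At $z^\circ$, equation (4) gives $\Phi(\sigma)=0$ for every $\sigma$. Given numbers $q_{ij}$ and a small $\varepsilon>0$, keep $r_{iM}=r_{iM}^\circ$ and put $r_{ij}=r_{ij}^\circ+\varepsilon q_{ij}r_{iM}^\circ$ for $j\in U'$. Then

$$\Phi(\sigma)=\varepsilon\sum_{e\in\sigma}q_e. \tag{7}$$

Keeping $\alpha^\circ$ and moving $\mu^\circ$ slightly to make the means distinct, we obtain a state $z(q)$ in the interior of $\mathcal K$.

### 4.2 Proof of Theorem 1

**Three active sets.** Take $\alpha_x^\circ$ proportional to $(\delta/3)^x$. Then $\alpha^\circ$ satisfies

$$\sum_{y>x}\alpha_y<\delta\alpha_x\qquad\text{for all }x. \tag{8}$$

Write $a=m+1$ and $b=m+2$. Both lie in $U'$, since $k\ge3$. Let $\sigma_0$ assign $b$ to alternative 2 and every other member of $U'$ to alternative 1. Define

$$e_1=(2,a),\qquad e_2=(1,b),\qquad e_3=\begin{cases}(2,m+3),&k\ge4,\\(3,a),&m=k=3.\end{cases}$$

If $M=5$, omit everything involving $e_3$.

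Set $q_{1a}=-1$, $q_{e_1}=1$, $q_{e_2}=2$ and $q_{e_3}=-4$, with all other entries zero. Let $\sigma[e]$ be the assignment obtained from $\sigma$ by inserting $e$ and deleting the pair it replaces. Put $\sigma_1=\sigma_0[e_1][e_2]$. By (7), at $z(q)$,

$$\Phi(\sigma_0)<0<\Phi(\sigma_0[e_1]),\qquad\Phi(\sigma_0)<0<\Phi(\sigma_0[e_2]),\qquad\Phi(\sigma_1[e_3])<0<\Phi(\sigma_1). \tag{9}$$

Lemma 2(ii) therefore applies to each of

$$B_1=H\cup\sigma_0\cup\{e_1\},\qquad B_2=H\cup\sigma_0\cup\{e_2\},\qquad B_3=H\cup\sigma_1\cup\{e_3\}.$$

Each of these sets has exactly $M$ pairs. Fix a closed ball $\mathcal B\subset\mathcal K$ centered at $z(q)$, of radius $t_0$, on which (8) and (9) hold and the means are distinct. This ball depends only on $M,m,\eta,\delta$.

**A ball on which the tests are constant.** On any open set, a continuous function either vanishes identically or has a constant nonzero sign on a smaller open set. Treating the tests one at a time, we find a ball $\mathcal B'\subseteq\mathcal B$ on which they all have constant signs. Denote its center by $z=(\alpha,\mu,r)$ and its radius by $t$.

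For polynomial tests we use a theorem of Wongkew (1993). Given a nonzero polynomial of degree at most $D$ in $p$ variables and a ball of radius $t_0$, the points of the ball within distance $t$ of a zero in the ball have volume at most $C_p\sum_{l=1}^p(Dt)^lt_0^{p-l}$. Apply this to the product of the tests that do not vanish identically. Take $t=c_2t_0/D$, with $c_2\le1/2$ sufficiently small in terms of $p$. These points then cannot cover the concentric ball of radius $t_0/2$, so $\mathcal B'$ can be chosen with this radius $t$.

**A neglected alternative.** On $\mathcal B'$, the shortlist is a function $S(e)$ of the pair alone. Let $\pi(e)=\max S(e)$. We claim that $\pi$ fails to map one of the sets $B_l$ onto $\{1,\dots,M\}$.

Suppose that $\pi$ is onto, and hence bijective, on both $B_1$ and $B_2$. These sets share $M-1$ pairs, so $\pi(e_1)=\pi(e_2)$. For a pairwise procedure this is impossible, since $e_1$ and $e_2$ have no common member. If $M\ge6$, the set $B_3$ contains both $e_1$ and $e_2$, so $\pi$ takes at most $M-1$ values on it. This proves the claim.

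Fix $B$ among these sets and an alternative $x\notin\pi(B)$. We run the procedure on $P(z,B)$, for which $\alpha^*=\alpha$ and $\Gamma^*=1$.

**Failure to converge.** By the smoothness in Lemma 1 and compactness, there is $c_3>0$, independent of $z$, $t$ and $B$, such that $|\alpha'-\alpha|\le c_3t$ implies

$$|(\alpha',\mu,R(\alpha'))-z|\le t/2,\qquad\Gamma_e(\alpha')\ge(1+\rho/2)\Gamma(\alpha')\quad(e\notin B). \tag{10}$$

Consider the event that $\liminf_n\Gamma(\alpha^n)>1-c_1c_3t$. On this event, (6) gives $|\alpha^n-\alpha|\le c_3t$ for all large $n$. Every alternative is then sampled infinitely often, so $\theta^n\to\mu$ almost surely. Consequently $R_e^n-R_e(\alpha^n)\to0$ and $\Gamma_e^n/n-\Gamma_e(\alpha^n)\to0$.

By (10) and Step 1, we have $z^n\in\mathcal B'$ and $e^n\in B$ outside a set of times of density zero. At such times $\max S^n\ne x$. Either $x$ is absent from the shortlist, or a larger index is drawn with probability at least $\delta$. In both cases

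$$X_n=1_{\{x^n>x\}}-\delta1_{\{x^n=x\}}$$

has nonnegative conditional mean given everything preceding the draw. The strong law for bounded martingale differences, together with the fact that overruled draws have density zero, gives

$$\liminf_{n\to\infty}\Big(\sum_{y>x}\alpha_y^n-\delta\alpha_x^n\Big)\ge0.$$

But (8) holds with a uniform margin on $\mathcal B$. The event therefore has probability zero, and the theorem follows with $\varepsilon_0=c_1c_3t$. $\square$

### 4.3 Rules That Inspect More Comparisons

A rule might try to escape Theorem 1 by examining a few more rates. For large $M$, a few are not enough for robust learning.

**Theorem 2** Let $2\le m\le M-2$. If an $L$-probe rule robustly learns every instance satisfying Assumption 1, then

$$L\ge\frac{M-2}{16\log_2M}.$$

We arrange for optimality to be decided by a majority vote among the pairs, and show that the rule must account for this vote using certificates of size $2L$. The concluding count is the satisfiability coding argument of Paturi et al. (1999).

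*Proof.* We may assume $L\le M-1$. Let $\ell=|U'|\ge(M-2)/2$ and $h=\lfloor\ell/2\rfloor$. For $j\in U'$, set $q_{1j}=-(h+\frac12)/\ell$ and $q_{2j}=q_{1j}+1$, with all other entries zero. Fix $z=z(q)=(\alpha,\mu,r)$. For $Y\subseteq U'$, define

$$B_Y=H\cup(\{1\}\times U')\cup(\{2\}\times Y).$$

By (7) and Lemma 2(i), $\alpha$ is optimal for $P(z,B_Y)$ exactly when $|Y|>h$.

Let $C(Y)$ be the set of alternatives that the rule outputs at inputs arbitrarily close to $(z,g^{B_Y})$, including that point itself. We first show that

$$C(Y)=\{1,\dots,M\}\quad\Longleftrightarrow\quad|Y|>h. \tag{11}$$

If $|Y|>h$, run the rule without errors on $P(z,B_Y)$. Its inputs converge to $(z,g^{B_Y})$ and it samples every alternative infinitely often, so $C(Y)$ contains them all.

Conversely, suppose that $C(Y)$ contains every alternative. Fix a sequence of alternatives with limiting frequencies $\alpha$. At stage $n$, give the rule an input within $1/n$ of $(z,g^{B_Y})$ that produces the next term of this sequence. The true inputs then also converge to $(z,g^{B_Y})$, so the errors vanish. Robust learning forces $\alpha$ to be optimal, which proves (11).

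Next, suppose that $x\in C(Y)$. We claim that there is a *certificate* $A\subseteq U'$, with $|A|\le2L$, such that $x\in C(Y')$ whenever $Y'\cap A=Y\cap A$.

Take inputs converging to $(z,g^{B_Y})$ with output $x$. Along a subsequence, the listed pairs and the pairs that are read do not change. The listed pairs belong to $B_Y$, since $|B_Y|\ge M-1\ge L$. Let $A$ consist of those $j\in U'$ for which $(2,j)$ is listed or read.

Given $Y'$ as above, change each rate that is neither listed nor read to $g_e^{B_{Y'}}+\tau_n$. Here $\tau_n\to0$ is larger than the distance of the $n$th input from its limit. The list, the values read and the output are unchanged, and the new inputs converge to $(z,g^{B_{Y'}})$. This proves the claim.

By (11), some $x$ is missing from $C(Y)$ for every $Y$ in a family $\mathcal Y$ of $h$-element sets with

$$|\mathcal Y|\ge\frac1M\binom\ell h\ge\frac{2^\ell}{M^2}. \tag{12}$$

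For $Y\in\mathcal Y$ and $j\in U'\setminus Y$, let $A(Y,j)$ be a certificate for $x\in C(Y\cup\{j\})$. No member of $\mathcal Y$ agrees with $Y\cup\{j\}$ on $A(Y,j)$. In particular, $j\in A(Y,j)$.

Now generate a random member of $\mathcal Y$. Visit $U'$ in uniformly random order, deciding for each element whether to include it. If only one decision is consistent with a member of $\mathcal Y$, given the earlier decisions, take it and call it forced. Otherwise toss a fair coin.

Given the order, $Y\in\mathcal Y$ is produced with probability $2^{f-\ell}$, where $f$ counts the forced decisions on the way to $Y$. The decision at $j\notin Y$ is forced whenever $j$ comes last in $A(Y,j)$. Hence $\mathbb Ef\ge(\ell-h)/(2L)\ge\ell/(4L)$. Jensen's inequality and summation over $Y$ give $|\mathcal Y|\le2^{\ell-\ell/(4L)}$. Comparing with (12) yields $L\ge\ell/(8\log_2M)$. $\square$

### 4.4 When One Comparison Suffices

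The last result shows that neither the distributions in Assumption 1 nor the demand for robustness is an obstacle by itself. Part (a) adds input errors to the guarantee of Chen and Ryzhov (2019) for these distributions; see Bandyopadhyay et al. (2024) for a related fluid analysis. The rule in part (b) is that of You et al. (2023), written for the present rate functions. Its proof uses the relative entropy potential familiar from multiplicative algorithms such as that of Cover (1984).

**Theorem 3** Each of the following rules robustly learns every instance satisfying Assumption 1.

(a) For $m=1$: BOLD.

(b) For any $1\le m\le M-1$: find the weakest pair $(i,j)$, sample $i$ with probability $\alpha_i^nR_{ij}^n/(\alpha_i^nR_{ij}^n+\alpha_j^n)$, and otherwise sample $j$.

*Proof.* **Consistency.** By (1), up to factors bounded above and below,

$$R_{ij}^n\asymp(N_j^n/N_i^n)^2,\qquad\Gamma_{ij}^n\asymp(\theta_i^n-\theta_j^n)^2\min(N_i^n,N_j^n).$$

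Each $\theta_x^n$ converges either to $\mu_x$ or to an average of finitely many outputs. These limits are almost surely distinct, so $T^n$ is eventually constant. Suppose that the set $Z$ of finitely sampled alternatives is nonempty. The smallest rate is then bounded, and eventually the chosen pair always meets $Z$.

Under (b), the odds of sampling a member $x\in Z$ against its partner $y$ are of order $N_y^n/N_x^n$, which is bounded below. This contradicts the conditional Borel-Cantelli lemma.

Under (a), if the leader is in $Z$, then $\sum_eR_e^n\to\infty$ and the leader is sampled again. If it is not in $Z$, the chosen challenger eventually is. Only the leader is then sampled from some time on, so $\sum_eR_e^n\to0$, which forces a challenger to be sampled. Both cases are contradictory. Hence $Z$ is empty and $\theta^n\to\mu$ under either rule.

**Part (a).** Label the best alternative 1, and put $J_n=\max_xN_x^n/\alpha_x^*$. Fix $\varepsilon>0$ and suppose that $J_{n+1}>J_n>(1+\varepsilon)n$ infinitely often. Along a subsequence, the same $x$ is sampled and $\alpha^n\to\alpha\ne\alpha^*$. Writing $s_y=\alpha_y/\alpha_y^*$, we have $s_x=\max_ys_y$. Note that $R_{1j}$ is strictly increasing in $\alpha_j/\alpha_1$, and that $\sum_jR_{1j}(\alpha^*)=1$.

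If $x=1$, then $s_j\le s_1$ for all $j$, with at least one strict inequality. Thus $\sum_jR_{1j}(\alpha)<1$, contradicting the decision to sample 1.

If $x\ne1$, the ratios are bounded along the subsequence, so $\alpha_1>0$. The pair $(1,x)$ is weakest at $\alpha$, which gives $\Gamma_{1j}(\alpha)\ge\Gamma_{1x}(\alpha)\ge s_1\Gamma^*$ for every $j$. By strict monotonicity of $\Gamma_{1j}$, we have $s_j\ge s_1$ for all $j$, again with at least one strict inequality. Thus $\sum_jR_{1j}(\alpha)>1$, another contradiction.

It follows that $\limsup_nJ_n/n\le1+\varepsilon$ for every $\varepsilon$, and so $\alpha^n\to\alpha^*$.

**Part (b).** Let $K_n=\sum_x\alpha_x^*\log(\alpha_x^*/\alpha_x^n)\ge0$. Then

$$K_{n+1}-K_n=\log(1+1/n)-\xi_n,\qquad\xi_n=\alpha^*_{x^n}\log(1+1/N^n_{x^n}).$$

Let $\bar\xi_n$ be the conditional mean of $\xi_n$ just before the coin is tossed. Since $\sum_n\xi_n^2\le M\sum_ll^{-2}$, the martingale $\sum_n(\xi_n-\bar\xi_n)$ converges.

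Up to a factor $1+o(1)$, a member $x$ of the chosen pair $e=(i,j)$ is sampled with probability $N_x^nI_x^n(u)/\Gamma_e^n$, where $u$ is the minimizer defining $\Gamma_e^n$. By the plug-in version of (2),

$$\bar\xi_n=(1+o(1))\frac{\alpha_i^*I_i^n(u)+\alpha_j^*I_j^n(u)}{\Gamma_e^n}\ge\frac1n\cdot\frac{\Gamma^*-o(1)}{\Gamma(\alpha^n)+o(1)}.$$

When $K_n>\varepsilon$, uniqueness of $\alpha^*$ keeps $\Gamma(\alpha^n)$ bounded away from $\Gamma^*$. For large $n$, the conditional drift of $K_n$ is then at most $-\varepsilon'/n$, where $\varepsilon'>0$ does not depend on $n$. Hence $K_n\le\varepsilon$ infinitely often. An excursion above $\varepsilon$ starting at time $n$ has height at most $1/n$ plus the oscillation of the martingale after $n$, and both tend to zero. Therefore $K_n\to0$. $\square$

Theorems 1 and 3(a), with the symmetry between $m$ and $M-m$, give an exact classification for $M\ge6$. A balancing procedure that learns every instance exists if and only if $m\in\{1,M-1\}$. The rule in Theorem 3(b) follows Figure 1 except that its probabilities have no lower bound valid for all instances, so that hypothesis cannot be removed from Theorem 1.

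## 5 NUMERICAL ILLUSTRATION

The construction can be checked by hand for $M=6$ and $m=2$. Take normal outputs with the parameters in Table 1. At $\alpha^\circ$, all eight pairwise rates equal 1.

Table 1: The unperturbed normal configuration.

| Alternative | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Mean | $0$ | $0$ | $-2$ | $-3$ | $-\sqrt5$ | $-\sqrt2$ |
| Variance | $1/12$ | $1/12$ | $1/8$ | $8/9$ | $2/9$ | $1/8$ |
| $36\alpha^\circ$ | 6 | 6 | 3 | 8 | 4 | 9 |

For small $\tau>0$, Lemma 1 lets us perturb the first two distributions so that their means differ and the ratios at $\alpha^\circ$ become

$$(r_{ij})=\begin{pmatrix}\frac16-\tau&\frac16+2\tau&\frac16&\frac32\\[2pt]\frac16+\tau&\frac16&\frac16-4\tau&\frac32\end{pmatrix}.$$

We can do this with any of the three active sets in Table 2. Each row solves (3), so the three instances have the same optimal allocation and the same state at that allocation.

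Table 2: Multipliers $w_{ij}$. A dash marks an inactive pair.

| | $(1,3)$ | $(2,3)$ | $(1,4)$ | $(2,4)$ | $(1,5)$ | $(2,5)$ | $(1,6)$ | $(2,6)$ |
|---|---|---|---|---|---|---|---|---|
| $B_1$ | $\frac12$ | $\frac12$ | – | $1$ | $1$ | – | $\frac12+\frac\tau3$ | $\frac12-\frac\tau3$ |
| $B_2$ | $1$ | – | $\frac12$ | $\frac12$ | $1$ | – | $\frac7{18}$ | $\frac{11}{18}$ |
| $B_3$ | – | $1$ | $1$ | – | $\frac14$ | $\frac34$ | $\frac{19}{36}-\frac{4\tau}3$ | $\frac{17}{36}+\frac{4\tau}3$ |

Consider a procedure with singleton shortlists whose tests have constant signs near this state. To sample all six alternatives in both of the first two instances, it must respond to $(2,3)$ and $(1,4)$ with the same alternative. In the third instance, its six active pairs then reach at most five alternatives.

## 6 CONCLUSION

BOLD relies on the fact that every relevant comparison involves the same alternative. The $M-1$ comparisons supply samples to the $M-1$ challengers, and the total balance equation supplies the leader. In subset selection with nearly normal outputs, a cycle of active comparisons can take the place of that equation, and the state does not reveal which cycle it is. For $2\le m\le M-2$ and $M\ge6$, this defeats every balancing procedure.

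Several cases remain open. Theorem 1 does not cover $(M,m)=(4,2)$, or procedures for $M=5$ that sample outside the chosen pair. Our instances are not exactly normal, so the results do not exclude procedures designed for one fixed family. Theorem 2 uses adversarial, though vanishing, input errors, and we do not know whether any value of $L$ is sufficient.
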